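# Strong Convergence of a Normalized Forward-Backward-Forward Algorithm to the Nearest Minty Solution of a Hemicontinuous Quasimonotone Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies quasimonotone variational inequalities in reflexive Banach spaces. Zhang and Liu stated a strong convergence theorem for a Bregman forward-backward-forward algorithm with golden ratio averaging. It requires uniform continuity of the operator, weak lower semicontinuity of its norm, a restriction on its zeros, and a growth condition along the iterates. We remove these four hypotheses by normalizing the operator, changing the stepsize rule and adding anchored restarts. The resulting algorithm needs one projection per iteration and no line search. For every hemicontinuous quasimonotone operator with a Minty solution, it either finds an exact solution in finitely many steps or converges in norm to the Minty solution nearest to a prescribed point. For continuous operators on separable sets, a variant always converges to that Minty solution. The results apply in all separable reflexive spaces and all smooth uniformly convex spaces. We also show that the original theorem fails for some of the Bregman distances it allows, and we prove a corrected version.

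**Keywords:** Forward-backward-forward algorithm; Quasimonotone variational inequality; Minty solution; Hemicontinuity; Bregman distance; Adaptive stepsize.

**2020 Mathematics Subject Classification:** 47J20; 47J25; 49J40; 65K15.

## 1 Introduction

Variational inequalities give a common formulation of obstacle problems, constrained optimization and equilibrium models. Let $E$ be a real reflexive Banach space, let $K\subset E$ be nonempty, closed and convex, and let $F:E\to E^*$. The problem $VI(F,K)$ is to

$$\text{find } p\in K \text{ such that } \langle F(p),q-p\rangle\ge0\quad\forall q\in K. \tag{1.1}$$

Its solution set is denoted by $\Omega$.

For monotone Lipschitz operators, two standard methods are the extragradient method [9] and Tseng's forward-backward-forward (FBF) method [15]. Boţ, Csetnek and Vuong [4] extended the latter to pseudomonotone, sequentially weakly continuous operators. Convergence proofs beyond the monotone case rest on the set of Minty solutions

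$$\Omega_D=\{p\in K:\ \langle F(q),q-p\rangle\ge0\ \ \forall q\in K\}. \tag{1.2}$$

A quasimonotone operator may vanish, or nearly vanish, far from $\Omega_D$. A small residual then says little about the position of an iterate.

This difficulty has usually been handled by extra hypotheses. Liu and Yang [10] proved weak convergence of an adaptive FBF method for Lipschitz, sequentially weakly continuous operators with finitely many zeros in $K\setminus\Omega_D$. Strongly convergent methods for Lipschitz operators in Hilbert spaces were given by Alakoya, Mewomo and Shehu [1] and, under a growth condition along the iterates, by Wang, Liu and Yang [16]. Double projection methods treat continuous operators in $\mathbb R^d$ (Ye and He [19]) and operators that are uniformly continuous on bounded subsets of a Banach space (Zheng [22]). Recent methods without line search assume monotonicity and local Lipschitz continuity [13], or generalized smoothness and sharpness [5]. The strongly convergent method of [7] needs no continuity, but it assumes monotonicity and an oracle that approximately maximizes the Minty gap.

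The closest work is that of Zhang and Liu [21]. They combine a Bregman FBF step with the averaging of Malitsky's golden ratio algorithm [11] and the stepsize of [10]. Their Theorem 4.5 asserts strong convergence to a point of $\Omega_D$ under the following hypotheses. Here $\Phi$ generates the Bregman distance and $y_k$ are the projected iterates.

- **(D1)** $\Omega_D\neq\emptyset$.
- **(D2)** $F$ is quasimonotone and uniformly continuous on $E$.
- **(D3)** $\Phi:E\to\mathbb R$ is Legendre, uniformly Fréchet differentiable, bounded on bounded subsets of $K$, and strongly convex with modulus $\rho>1$.
- **(D4)** $\|F(\cdot)\|$ is sequentially weakly lower semicontinuous.
- **(Z)** $F$ has no zero in $\Omega\setminus\Omega_D$.
- **(C5)** For some $\epsilon\ge0$ and every $u\in K$, $\ \liminf_k |\langle F(y_k),y_k-u\rangle|/\|y_k-u\|^{2+\epsilon}>0$.

They also raise the general question of how to enforce convergence to $\Omega_D$. Our contributions are the following.

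- We obtain strong convergence without (D4), (Z) or (C5), and with uniform continuity reduced to hemicontinuity (Theorem 4.4). The operator need not even be locally bounded. Unless an iterate is an exact zero of $F$ outside $\Omega_D$, and so solves (1.1), the limit is the Bregman projection of a prescribed point onto $\Omega_D$. Strong convexity of $\Phi$, which is impossible in $\ell^r$ for $r>2$, is not needed either.

- When $K$ is separable and $F$ is norm-to-weak continuous, a variant converges to this Minty solution whatever the zeros of $F$ are (Theorem 4.5). Without separability no deterministic method can do so (Example 5.2). To our knowledge, both theorems are new even for continuous operators in Hilbert spaces.

- These theorems concern a modified algorithm, and a modification is necessary. The algorithm of [21] can fail on the real line under all six hypotheses (Proposition 3.2). It does converge when $\nabla\Phi$ is Lipschitz on bounded sets, and then quasimonotonicity, (D4) and (Z) are superfluous (Proposition 3.3).

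Several ingredients are borrowed. Normalized steps are classical in quasiconvex minimization; see Kiwiel [8]. Anchoring is due to Halpern [3] and was combined with ergodic means by Shimizu and Takahashi [14]. Restarts at an average are used in [2], and an additive tolerance in a stepsize test appears in Nesterov's universal methods [12]. Our proof rests on two further observations. The uniform boundedness principle yields a weak closedness property of $F/\|F\|$ under hemicontinuity alone. Moreover, the decrease gained by averaging forces the iterates between two restarts to concentrate. This replaces the usual ergodic gap estimate, which requires monotonicity.

Section 2 collects the tools. Section 3 analyzes the iteration of [21]. Section 4 presents the new algorithm and the main theorems. Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

**Definition 2.1.** Let $U\subset E$ be convex. The operator $F$ is

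(i) **quasimonotone** on $U$ if $\langle F(x),y-x\rangle>0$ implies $\langle F(y),y-x\rangle\ge0$ for all $x,y\in U$;

(ii) **hemicontinuous** on $U$ if $t\mapsto\langle F(x+t(y-x)),h\rangle$ is continuous on $[0,1]$ for all $x,y\in U$ and $h\in E$.

The **normalized operator** is $G(x)=F(x)/\|F(x)\|$, with $G(x)=0$ when $F(x)=0$.

The set $\Omega_D$ is closed and convex. It is contained in $\Omega$ when $F$ is hemicontinuous on $K$. Every zero of $F$ in $K$ belongs to $\Omega$.

For a convex, Gâteaux differentiable function $\Phi:E\to\mathbb R$, the Bregman distance is
$$D(x,y)=\Phi(x)-\Phi(y)-\langle\nabla\Phi(y),x-y\rangle .$$

**Definition 2.2.** Such a function $\Phi$ is **admissible** if:

- **(K1)** $\Phi$ is bounded on bounded sets, and $\Phi(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.
- **(K2)** For each $p\in E$ there is $C_p>0$ with $\|x-p\|\le C_p(1+D(p,x))$ for all $x\in E$.
- **(K3)** If $\{s_n\}$ and $\{s_n'\}$ are bounded and $D(s_n,s_n')\to0$, then $s_n-s_n'\rightharpoonup0$. If, in addition, one of the sequences converges in norm, then $\|s_n-s_n'\|\to0$.

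We call $\Phi$ **sequentially consistent** if $\|s_n-s_n'\|\to0$ holds in (K3) without the additional assumption.

Let $\Phi$ be admissible. By (K3) it is strictly convex. Together with (K1), this makes $\nabla\Phi:E\to E^*$ a bijection whose inverse is $\nabla\Phi^*$, where $\Phi^*$ is the Fenchel conjugate. Both maps are bounded on bounded sets; see [20]. We have

$$D(q,x)=\Phi(q)-\langle\nabla\Phi(x),q\rangle+\Phi^*(\nabla\Phi(x))\ \ge\ \|\nabla\Phi(x)\|-\sup_{\|h\|\le1}\big(\Phi(q+h)-\Phi(q)\big), \tag{2.1}$$

where the inequality follows from $D(q+h,x)\ge0$.

For a nonempty closed convex set $C$, the Bregman projection $y=\operatorname{proj}^\Phi_C(x)$ is the unique minimizer of $D(\cdot,x)$ on $C$. It satisfies

$$\langle\nabla\Phi(x)-\nabla\Phi(y),q-y\rangle\le0\quad\forall q\in C. \tag{2.2}$$

Expanding the definition of $D$ gives the three-point identity

$$D(q,y)+D(y,x)-D(q,x)=\langle\nabla\Phi(x)-\nabla\Phi(y),q-y\rangle. \tag{2.3}$$

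Likewise, if $\nabla\Phi(v)=\sum_i t_i\nabla\Phi(s_i)$ is a finite convex combination, then

$$\sum_i t_iD(q,s_i)=D(q,v)+\sum_i t_iD(v,s_i)\ \ge\ D(q,v). \tag{2.4}$$

If $\Phi$ is strongly convex with modulus $\rho$, then $D(z,y)\ge\frac\rho2\|y-z\|^2$. Since $D(y,z)+D(z,y)=\langle\nabla\Phi(y)-\nabla\Phi(z),y-z\rangle$, it follows that

$$D(y,z)\le\frac1{2\rho}\|\nabla\Phi(y)-\nabla\Phi(z)\|^2. \tag{2.5}$$

**Lemma 2.3.**

*(i) A function satisfying (D3) is admissible and sequentially consistent.*

*(ii) So is $\|x\|^r/r$, for $r>1$, on a smooth uniformly convex space.*

*(iii) Every separable reflexive space carries an admissible function.*

*Proof.* (i) Uniform Fréchet differentiability makes $\nabla\Phi$ uniformly continuous on balls [20, Sections 3.5–3.6]. Hence $\nabla\Phi$ and $\Phi$ are bounded on balls. The other properties follow from $D(x,y)\ge\frac\rho2\|x-y\|^2$.

(ii) Condition (K1) is clear, and (K2) follows from $D(p,x)\ge(1-1/r)\|x\|^r-\|p\|\|x\|^{r-1}$. The function is uniformly convex on bounded sets [17], which gives sequential consistency.

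(iii) Choose an equivalent norm that is Gâteaux smooth and locally uniformly convex [6, Chapter II]. Let $\{f_i\}$ be dense in the dual unit ball, and put
$$\Phi(x)=\tfrac12\|x\|^2+\tfrac12\sum_{i\ge1}2^{-i}\langle f_i,x\rangle^2 .$$
Then (K1) holds, and
$$D(x,y)\ge\tfrac12(\|x\|-\|y\|)^2+\tfrac12\sum_{i\ge1}2^{-i}\langle f_i,x-y\rangle^2 .$$
This gives (K2). For sequences as in (K3), it gives $s_n-s_n'\rightharpoonup0$ and $\|s_n\|-\|s_n'\|\to0$. If one sequence converges in norm, local uniform convexity forces the other to converge in norm to the same limit. ∎

The next lemma replaces both (D4) and uniform continuity. The argument of [10, Lemma 3.3] perturbs a test point in a direction that varies along the sequence, and it uses norm continuity of $F$. We perturb in one fixed direction at a time.

**Lemma 2.4.** *Let $F$ be quasimonotone and hemicontinuous on a convex set $U\supset K$ with $K\cap\operatorname{int}U\ne\emptyset$.*

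*(i) Let $q\in\operatorname{int}U$, and let $s_n\in U$ satisfy $s_n\rightharpoonup v$ and $F(s_n)\ne0$. If $\limsup_n\langle G(s_n),s_n-q\rangle\le0$, then $\langle F(q),v-q\rangle\le0$.*

*(ii) If $v\in K$ and $\langle F(q),v-q\rangle\le0$ for all $q\in K\cap\operatorname{int}U$, then $v\in\Omega_D$.*

*Proof.* (i) Suppose that $\langle F(q),v-q\rangle>0$. Put
$$\tau_n=\max\{\langle G(s_n),s_n-q\rangle,0\}+1/n,$$
so that $\tau_n\to0$. Fix $h\in E$. By hemicontinuity there is $t>0$ with $q+th\in U$ and $\langle F(q+th),v-q-th\rangle>0$. Weak convergence gives $\langle F(q+th),s_n-q-th\rangle>0$ for large $n$. For these $n$, quasimonotonicity yields $\langle G(s_n),s_n-q-th\rangle\ge0$, and hence
$$\langle G(s_n)/\tau_n,h\rangle\le1/t .$$
The same argument applies to $-h$. Thus the functionals $G(s_n)/\tau_n$ are pointwise bounded on $E$. By the uniform boundedness principle their norms are bounded. These norms equal $1/\tau_n$, which is a contradiction.

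(ii) Let $q\in K$ and $q_0\in K\cap\operatorname{int}U$. For $t\in(0,1]$, the point $q_t=q+t(q_0-q)$ lies in $K\cap\operatorname{int}U$. Let $t\downarrow0$ in $\langle F(q_t),v-q_t\rangle\le0$. ∎

**Lemma 2.5** ([18, Lemma 2.5]). *Let $A_n\ge0$ satisfy $A_{n+1}\le(1-\alpha_n)A_n+\alpha_n\beta_n+\varepsilon_n$. Suppose that $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$, $\limsup\beta_n\le0$, $\varepsilon_n\ge0$ and $\sum\varepsilon_n<\infty$. Then $A_n\to0$.*

## 3 Asymptotic Analysis of the Golden Ratio Forward-Backward-Forward Iteration

Fix an admissible $\Phi$ and parameters $\gamma\in(0,1]$, $\psi>1$, $\mu\in(0,1)$. Let $\{\eta_k\}$ be nonnegative and summable. Given $x_k,w_k\in E$, $\lambda_k>0$ and $h_k,g_k\in E^*$, consider the step

$$\begin{cases}
y_k=\operatorname{proj}_K^\Phi\big(\nabla\Phi^*(\nabla\Phi(w_k)-\lambda_kh_k)\big),\\
\nabla\Phi(z_k)=\nabla\Phi(y_k)-\lambda_k(g_k-h_k),\\
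\nabla\Phi(x_k^+)=(1-\gamma)\nabla\Phi(x_k)+\gamma\nabla\Phi(z_k),\\
\nabla\Phi(w_k^+)=\big((\psi-1)\nabla\Phi(x_k^+)+\nabla\Phi(w_k)\big)/\psi .
\end{cases} \tag{3.1}$$

The algorithm of [21], which we call **Algorithm ZL**, takes $h_k=F(w_k)$, $g_k=F(y_k)$, $(x_{k+1},w_{k+1})=(x_k^+,w_k^+)$ and

$$\lambda_{k+1}=\min\Big\{\frac{\mu\|w_k-y_k\|}{\|F(w_k)-F(y_k)\|},\ \lambda_k+\eta_k\Big\}. \tag{3.2}$$

A quotient with zero denominator is read as $+\infty$. Put
$$\theta=\frac{(1-\gamma)(\psi-1)}{\psi-1+\gamma}\in[0,1),\qquad \sigma=\frac{\gamma(\psi-1)}{\psi-1+\gamma}\in(0,1),$$
and define
$$\Lambda_k(q)=\theta D(q,x_k)+(1-\theta)D(q,w_k).$$
Define $\Lambda_k^+(q)$ in the same way from $x_k^+$ and $w_k^+$. The following estimates adapt those in [21, Lemma 4.2].

**Lemma 3.1.** *For every $q\in K$,*

$$D(q,y_k)\le D(q,w_k)-D(y_k,w_k)+\lambda_k\langle h_k,q-y_k\rangle, \tag{3.3}$$

$$D(q,z_k)\le D(q,w_k)+D(y_k,z_k)-D(y_k,w_k)-\lambda_k\langle g_k,y_k-q\rangle, \tag{3.4}$$

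$$\Lambda_k^+(q)\le\Lambda_k(q)+\sigma\big(D(q,z_k)-D(q,w_k)\big). \tag{3.5}$$

*Proof.* Inequality (3.3) follows from (2.2) and (2.3). By (2.3),
$$D(q,z_k)=D(q,y_k)+D(y_k,z_k)+\lambda_k\langle g_k-h_k,q-y_k\rangle ,$$
and inserting (3.3) gives (3.4). Finally, $1-\theta=\gamma\psi/(\psi-1+\gamma)$. Applying (2.4) first to $w_k^+$ and then to $x_k^+$ gives
$$\begin{aligned}(\psi-1+\gamma)\Lambda_k^+(q)&\le(\psi-1)D(q,x_k^+)+\gamma D(q,w_k)\\&\le(\psi-1)\big((1-\gamma)D(q,x_k)+\gamma D(q,z_k)\big)+\gamma D(q,w_k).\end{aligned}$$
This is (3.5). ∎

The rule (3.2) measures displacement in $E$, whereas the step is taken in $E^*$. This mismatch can stop the iterates at a point that is not a solution.

**Proposition 3.2.** *For any $\gamma,\psi,\mu,\{\eta_k\}$ as above, there are a problem in $E=\mathbb R$ and initial data for which (D1)–(D4), (Z) and (C5) hold, but the iterates of Algorithm ZL stay at a positive distance from $\Omega$.*

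*Proof.* Let $M=8\psi$ and
$$\Phi(x)=x^2+\tfrac23|x|^{3/2},\qquad\varphi(x)=\Phi'(x)=2x+\operatorname{sgn}(x)\sqrt{|x|},\qquad F=1+M\varphi .$$
Let $K=[-b,1]$, where $b\in(0,1)$ solves $\varphi(b)=1/(2M)$. The function $\varphi$ is increasing and uniformly continuous, so (D2)–(D4) hold with $\rho=2$. Since $F\ge1/2$ on $K$, we have $\Omega=\Omega_D=\{-b\}$, which gives (D1) and (Z). Condition (C5) holds because
$$|F(y)(y-u)|\ge2^{-2-\epsilon}|y-u|^{2+\epsilon}\qquad\forall y,u\in K.$$

Start from $x_1=w_1=\varphi^{-1}(1/M)$ and $0<\lambda_1\le1/(4M)$. We claim that for all $k$,

$$\varphi(x_k),\ \varphi(w_k)\in(0,1/M],\qquad\lambda_k\le\varphi(w_k)/4. \tag{3.6}$$

Assume (3.6) at index $k$. Then $1<F(w_k)\le2$, so $\varphi(w_k)-\lambda_kF(w_k)\in(0,\varphi(w_k))$. The projection is therefore inactive, and $0<y_k<w_k$. It follows that
$$\varphi(z_k)=\varphi(w_k)-\lambda_kF(y_k)\in(0,\varphi(w_k)).$$
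Hence $\varphi(x_{k+1})$ and $\varphi(w_{k+1})$ lie in $(0,1/M]$, and $\varphi(w_{k+1})\ge\varphi(w_k)/\psi$. By (3.2),
$$\lambda_{k+1}\le\frac{w_k-y_k}{M(\sqrt{w_k}-\sqrt{y_k})}\le\frac{2\varphi(w_k)}M\le\frac{\varphi(w_{k+1})}4 .$$
This proves (3.6). Thus $x_k>0$ for all $k$, while $\Omega=\{-b\}$. ∎

Consequently [21, Theorem 4.5] does not hold as stated. The proof of [21, Proposition 4.4] uses $w_k-y_k$ where (2.2) supplies $\nabla\Phi(w_k)-\nabla\Phi(y_k)$. The following version is valid, and it includes the Hilbert space setting with a quadratic $\Phi$.

**Proposition 3.3.** *Let (D3) hold, let $F$ be uniformly continuous on $E$, and let $p\in\Omega_D$. Suppose that the iterates of Algorithm ZL satisfy (C5) for the single point $u=p$. If $\sum\lambda_k=\infty$, or if $\nabla\Phi$ is Lipschitz on bounded sets, then $x_k\to p$ in norm.*

*Proof.* Put $d_k=\|w_k-y_k\|$ and $f_k=\|F(w_k)-F(y_k)\|$, so that $\lambda_{k+1}f_k\le\mu d_k$. Uniform continuity gives a constant $M$ with $f_k\le Md_k+1$. Since $0<\lambda_{k+1}\le\lambda_k+\eta_k$, the sequence $\{\lambda_k\}$ has bounded variation and a limit $\lambda\ge0$. We claim that for large $k$,

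$$\lambda_k^2f_k^2\le\mu d_k^2+4(\lambda_k^2-\lambda_{k+1}^2)_+ . \tag{3.7}$$

If $\lambda>0$, this follows from $\lambda_k/\lambda_{k+1}\to1$ and $\mu^2<\mu$. It is also clear whenever $\lambda_{k+1}\ge\lambda_k$. Suppose that $\lambda=0$ and $\lambda_{k+1}<\lambda_k$. Then $\mu d_k=\lambda_{k+1}f_k$, so $f_k\le M\lambda_{k+1}f_k/\mu+1$. Thus $f_k\le2$ for all large such $k$, and (3.7) follows.

By (2.5), $D(y_k,z_k)-D(y_k,w_k)\le\frac12(\lambda_k^2f_k^2-d_k^2)$. The last term of (3.7) is summable. Hence (3.4) and (3.5) show that $\Lambda_k(p)$ converges and that
$$\sum_k d_k^2<\infty,\qquad\sum_k\lambda_k\langle F(y_k),y_k-p\rangle<\infty .$$
In particular $\{w_k\}$ and $\{y_k\}$ are bounded, and $f_k\to0$.

If $\sum\lambda_k=\infty$, the nonnegative numbers $\langle F(y_k),y_k-p\rangle$ tend to zero along a subsequence. Otherwise $\lambda_{k+1}<\lambda_k$ infinitely often, and $d_k/\lambda_k\le f_k/\mu$ at these indices. Let $L$ be a Lipschitz constant of $\nabla\Phi$ on a ball containing all $w_k$ and $y_k$. Along these indices, (2.2) gives
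$$\langle F(y_k),y_k-p\rangle\le(Ld_k/\lambda_k+f_k)\|y_k-p\|\to0 .$$
In both cases (C5) shows that $y_k\to p$, and hence $w_k\to p$, along a subsequence.

Put $\Delta_k=\|\nabla\Phi(x_k)-\nabla\Phi(w_k)\|$. By (3.1),
$$\psi\Delta_{k+1}\le\Delta_k+\|\nabla\Phi(y_k)-\nabla\Phi(w_k)\|+\lambda_kf_k .$$
The last two terms tend to zero, so $\Delta_k\to0$. Strong convexity gives $\|x_k-w_k\|\to0$. The limit of $\Lambda_k(p)$ is therefore zero, and $w_k,x_k\to p$. ∎

**Remark 3.4.** Condition (C5) is restrictive. Suppose that $F$ is continuous and $y_k\to p\in\Omega$. If (C5) holds for all $u$, then $\langle F(p),u-p\rangle>0$ for every $u\in K\setminus\{p\}$. Thus $p$ must be an exposed point of $K$, and interior solutions are excluded. The next section uses no condition of this kind.

## 4 The forward-backward-forward algorithm with normalization and anchored restarts

We work under three conditions.

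**(A1)** $\Omega_D\ne\emptyset$.

**(A2)** $F$ is quasimonotone and hemicontinuous on a convex set $U\supset K$ with $K\cap\operatorname{int}U\neq\emptyset$.

**(A3)** $\Phi$ is admissible. If $\gamma<1$, it is also sequentially consistent.

Conditions (D1)–(D3) imply (A1)–(A3) with $U=E$. When $K$ has interior points, one may take $U=K$. The values of $F$ outside $U$ are arbitrary.

---

**Algorithm 1**

**Initialization:** Choose $\gamma,\psi,\mu,\{\eta_k\}$ as in Section 3, a stepsize $\lambda_1>0$ and an anchor $a\in E$. Choose $\alpha_n\in(0,1)$, $T_n\ge1$ and $\delta_n>0$ with
$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad T_n\to\infty,\qquad\sum\delta_nT_n<\infty .$$
For instance, take $\alpha_n=1/(n+1)$, $T_n=n$ and $\delta_n=n^{-3}$. Set $x_1=w_1=u_1\in E$, $k=n=1$, $S=0$ and $\xi=0\in E^*$.

**Step 1.** Compute $y_k,z_k,x_k^+,w_k^+$ from (3.1) with $h_k=G(w_k)$ and $g_k=G(y_k)$.

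**Step 2.** Set
$$\lambda_{k+1}=\begin{cases}\lambda_k+\eta_k,&\text{if }D(y_k,z_k)\le\mu D(y_k,w_k)+\delta_n\lambda_k,\\ \lambda_k/2,&\text{otherwise.}\end{cases}$$

**Step 3.** Update $S:=S+\lambda_k$ and $\xi:=\xi+\lambda_k\big(\theta\nabla\Phi(x_k)+(1-\theta)\nabla\Phi(w_k)\big)$.

If $S<T_n$, set $(x_{k+1},w_{k+1})=(x_k^+,w_k^+)$. Otherwise restart from
$$x_{k+1}=w_{k+1}=u_{n+1}:=\nabla\Phi^*\big(\alpha_n\nabla\Phi(a)+(1-\alpha_n)\xi/S\big),$$
and set $S:=0$, $\xi:=0$, $n:=n+1$.

**Step 4.** Increase $k$ by one and go to Step 1.

---

Each iteration uses one projection and two values of $F$. A failed test in Step 2 only changes the next stepsize, so no step is recomputed. The number of stored vectors is fixed.

Throughout this section,
$$p=\operatorname{proj}^\Phi_{\Omega_D}(a).$$
The $n$th **cycle** $I_n$ is the set of iterations that begin with the counter equal to $n$. Put
$$S_n=\sum_{k\in I_n}\lambda_k,\qquad e_k=\big(D(y_k,z_k)-\mu D(y_k,w_k)\big)_+,\qquad\varepsilon_n=\sum_{k\in I_n}e_k .$$
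The next three lemmas use only the following properties of $g_k$ and $h_k$:

$$\|g_k\|\le1,\qquad\|h_k\|\le1,\qquad\langle g_k,y_k-p\rangle\ge0. \tag{4.1}$$

By (3.4) and (3.5), every $q\in K$ satisfies

$$\Lambda_k^+(q)+\sigma\big[(1-\mu)D(y_k,w_k)+\lambda_k\langle g_k,y_k-q\rangle\big]\le\Lambda_k(q)+e_k. \tag{4.2}$$

We also have

$$e_k\le D(y_k,z_k)\le\langle\nabla\Phi(y_k)-\nabla\Phi(z_k),y_k-z_k\rangle\le2\lambda_k\|y_k-z_k\|. \tag{4.3}$$

**Lemma 4.1.** *Assume (A1) and (A3). Then $\sum_ke_k<\infty$, and the sequences $\{x_k\},\{w_k\},\{y_k\},\{z_k\}$ are bounded.*

*Proof.* Let $\bar\lambda=\lambda_1+\sum\eta_k$, and let $\mathcal B$ be the set of iterations at which the stepsize is halved. Summing the increments of the positive sequence $\{\lambda_k\}$ gives
$$\lambda_k\le\bar\lambda,\qquad\sum_{k\in\mathcal B}\lambda_k\le2\bar\lambda .$$
Every cycle, finite or not, satisfies $S_n\le T_n+\bar\lambda$. Therefore
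$$\sum_{k\notin\mathcal B}e_k\le\sum_n\delta_n(T_n+\bar\lambda)<\infty .$$

We now estimate $e_k$ for $k\in\mathcal B$. From (3.3) and (2.3),
$$D(p,y_k)\le D(p,w_k)+\lambda_k\|y_k-p\|,\qquad D(p,z_k)\le D(p,y_k)+2\lambda_k\|z_k-p\| .$$
All but finitely many $k\in\mathcal B$ satisfy $4C_p\lambda_k\le1$. For these $k$, (K2) gives
$$1+D(p,y_k)\le2(1+D(p,w_k)),\qquad1+D(p,z_k)\le4(1+D(p,w_k)).$$
Using (4.3) and (K2) again, we obtain
$$e_k\le12C_p\lambda_k(1+D(p,w_k))\le\frac{12C_p}{1-\theta}\,\lambda_k(1+\Lambda_k(p)).$$
Hence there is a summable sequence $c_k\ge0$ with $e_k\le c_k(1+\Lambda_k(p))$ for all $k$.

Let $M_k=1+\max\{D(p,a),\Lambda_1(p),\dots,\Lambda_k(p)\}$. If there is no restart at iteration $k$, then (4.1) and (4.2) give $1+\Lambda_{k+1}(p)\le(1+c_k)M_k$. If there is a restart, (2.4) bounds $\Lambda_{k+1}(p)$ by a convex combination of $D(p,a)$ and the values $\Lambda_j(p)$, $j\le k$. In both cases $M_{k+1}\le(1+c_k)M_k$. Thus $\{M_k\}$ is bounded and $\sum e_k<\infty$.

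By (2.1), $\{\nabla\Phi(w_k)\}$ is bounded, and hence so is $\{w_k\}$. The minimizing property of $y_k$ gives
$$\Phi(y_k)\le\Phi(p)+(\|\nabla\Phi(w_k)\|+\bar\lambda)\|y_k-p\| ,$$
so $\{y_k\}$ is bounded by (K1). Then $\{z_k\}$ is bounded by (3.1). Finally, each $\nabla\Phi(x_k)$ is a convex combination of vectors $\nabla\Phi(w_j)$ and $\nabla\Phi(z_j)$, so $\{x_k\}$ is bounded. ∎

The next lemma rules out the behavior found in Proposition 3.2.

**Lemma 4.2.** *Assume (A1) and (A3). Then every cycle is finite.*

*Proof.* Suppose that $I_n$ is infinite. Then $\sum_k\lambda_k<\infty$. By (4.3) and Lemma 4.1, $D(y_k,z_k)\to0$. We claim that $\|y_k-z_k\|\to0$.

**Case I:** $\gamma<1$. The claim follows from sequential consistency.

**Case II:** $\gamma=1$. Here $\Lambda_k(q)=D(q,w_k)$. Summing (4.2) with $q=p$ shows that $D(y_k,w_k)\to0$. Let $R$ be the diameter of $\{y_k\}$. For $m\in I_n$ and $k\ge m$, summing (4.2) with $q=y_m$ gives
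$$D(y_m,w_k)\le\omega_m:=D(y_m,w_m)+\sum_{j\ge m}(e_j+R\lambda_j),$$
and $\omega_m\to0$. The bounded sequence $\{\nabla\Phi(w_k)\}$ has a weak cluster point, which we write as $\nabla\Phi(\bar w)$. By the identity in (2.1), $D(y_m,x)$ is a weakly lower semicontinuous function of $\nabla\Phi(x)$. Hence $D(y_m,\bar w)\le\omega_m$. By (K3), $y_m\to\bar w$ in norm. Applying (K3) once more, to $\{y_k\}$ and $\{z_k\}$, proves the claim.

By the claim and (4.3), $D(y_k,z_k)\le\delta_n\lambda_k$ for all large $k$. The positive sequence $\{\lambda_k\}$ is therefore eventually nondecreasing. This contradicts $\sum\lambda_k<\infty$. ∎

There are thus infinitely many cycles, and $S_n\ge T_n$. For $k\in I_n$ let $t_k=\lambda_k/S_n$. Define the mean $v_n$ and the spread $J_n$ of the cycle by
$$\nabla\Phi(v_n)=\sum_{k\in I_n}t_k\big(\theta\nabla\Phi(x_k)+(1-\theta)\nabla\Phi(w_k)\big),\qquad J_n=\sum_{k\in I_n}t_k\Lambda_k(v_n).$$
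The sequences $\{u_n\}$ and $\{v_n\}$ are bounded, and

$$\nabla\Phi(u_{n+1})=\alpha_n\nabla\Phi(a)+(1-\alpha_n)\nabla\Phi(v_n). \tag{4.4}$$

**Lemma 4.3.** *Assume (A1) and (A3). Suppose that $J_n\to0$ and $v_n\rightharpoonup v$ along an infinite set $N\subset\mathbb N$. For every $q\in K$ there are indices $k(n)\in I_n$ such that, along $N$,*
$$y_{k(n)}\rightharpoonup v,\qquad\limsup\,\langle g_{k(n)},y_{k(n)}-q\rangle\le0,\qquad\langle g_{k(n)},y_{k(n)}-p\rangle\to0 .$$

*Proof.* At the first index of $I_n$ we have $\Lambda_k(q)=D(q,u_n)$. At every index except the last we have $\Lambda_k^+=\Lambda_{k+1}$. Summing (4.2) over the cycle gives

$$\sum_{k\in I_n}\big[(1-\mu)D(y_k,w_k)+\lambda_k\langle g_k,y_k-q\rangle\big]\le\frac{D(q,u_n)+\varepsilon_n}{\sigma}\le B_q, \tag{4.5}$$

where $B_q$ does not depend on $n$. For $k\in I_n$ put
$$b_k=\langle g_k,y_k-q\rangle,\qquad r_k=D(v_n,w_k)+D(y_k,w_k)+\langle g_k,y_k-p\rangle .$$
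The numbers $b_k$ are bounded, and $\sum_{k\in I_n}t_kb_k\le B_q/T_n$ by (4.5).

All three terms of $r_k$ are nonnegative. The weighted average of the first is at most $J_n/(1-\theta)$. The weighted averages of the other two are $O(1/T_n)$, by (4.5) applied to $p$ and by $\lambda_k\le\bar\lambda$. Hence $R_n:=\sum_{k\in I_n}t_kr_k\to0$ along $N$.

Let $\tau_n=\sqrt{R_n}+1/n$, and let $k(n)$ minimize $b_k+r_k/\tau_n$ over $I_n$. A minimum does not exceed a weighted average, so
$$b_{k(n)}+\frac{r_{k(n)}}{\tau_n}\le\frac{B_q}{T_n}+\sqrt{R_n}\to0\quad\text{along }N .$$
It follows that $\limsup b_{k(n)}\le0$ and $r_{k(n)}=O(\tau_n)\to0$. In particular $D(v_n,w_{k(n)})\to0$ and $D(y_{k(n)},w_{k(n)})\to0$. Two applications of (K3) give $y_{k(n)}\rightharpoonup v$. ∎

**Theorem 4.4.** *Assume (A1)–(A3). For the sequences generated by Algorithm 1, at least one of the following holds.*

*(i) For some $k$, $F(y_k)=0$ and $y_k\notin\Omega_D$. This point $y_k$ is an exact solution of $VI(F,K)$.*

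*(ii) The sequences $\{x_k\},\{w_k\},\{y_k\},\{z_k\}$ converge in norm to $p=\operatorname{proj}^\Phi_{\Omega_D}(a)$.*

*In particular, (ii) holds whenever (Z) does.*

*Proof.* Suppose that (i) fails.

**Step 1.** We show that if $J_n\to0$ and $v_n\rightharpoonup v$ along an infinite set $N$, then $v\in\Omega_D$.

Fix $q\in K\cap\operatorname{int}U$ and take $k(n)$ from Lemma 4.3. Since $y_{k(n)}\rightharpoonup v$, we have $v\in K$. If $F(y_{k(n)})=0$ for infinitely many $n\in N$, these points belong to the weakly closed set $\Omega_D$, and so does $v$. Otherwise Lemma 2.4(i) applies. In either case $\langle F(q),v-q\rangle\le0$. As $q$ was arbitrary, Lemma 2.4(ii) gives $v\in\Omega_D$.

**Step 2.** We show that $D(p,u_n)\to0$.

By (4.1) and (4.2),

$$\Lambda_k(p)\le D(p,u_n)+\varepsilon_n\qquad\forall k\in I_n. \tag{4.6}$$

Averaging (4.6) and using (2.4) yields
$$D(p,v_n)+J_n\le D(p,u_n)+\varepsilon_n .$$
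Applying (2.4) to (4.4) gives
$$D(p,u_{n+1})=\alpha_n\big[D(p,a)-D(u_{n+1},a)\big]+(1-\alpha_n)\big[D(p,v_n)-D(u_{n+1},v_n)\big].$$
Consequently

$$D(p,u_{n+1})\le(1-\alpha_n)D(p,u_n)+\alpha_n\beta_n+\varepsilon_n, \tag{4.7}$$

where
$$\beta_n=D(p,a)-D(u_{n+1},a)-\frac{1-\alpha_n}{\alpha_n}\big(J_n+D(u_{n+1},v_n)\big).$$

Suppose that $\beta_n\ge\beta>0$ for infinitely many $n$. Along these indices,
$$J_n+D(u_{n+1},v_n)\le\frac{\alpha_n}{1-\alpha_n}D(p,a)\to0,\qquad D(u_{n+1},a)\le D(p,a)-\beta .$$
Pass to a further subsequence with $v_n\rightharpoonup v$. Step 1 gives $v\in\Omega_D$, and (K3) gives $u_{n+1}\rightharpoonup v$. Weak lower semicontinuity of $D(\cdot,a)$ now yields $D(v,a)\le D(p,a)-\beta$. This contradicts the definition of $p$.

Hence $\limsup\beta_n\le0$. Since $\sum\varepsilon_n<\infty$ by Lemma 4.1, Lemma 2.5 applied to (4.7) gives $D(p,u_n)\to0$.

**Step 3.** We pass to the whole sequences.

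By (4.6), $\Lambda_k(p)\to0$. Thus $D(p,w_k)\to0$, and $w_k\to p$ by (K3). Inequality (4.2) gives
$$\sigma(1-\mu)D(y_k,w_k)\le\Lambda_k(p)+e_k\to0,$$
so $y_k\to p$ by (K3). From (3.4), $D(p,z_k)\le D(p,w_k)+e_k\to0$, so $z_k\to p$. If $\gamma<1$, then $\theta>0$ and $D(p,x_k)\to0$. If $\gamma=1$, each $x_k$ equals $z_{k-1}$ or $w_k$. In both cases $x_k\to p$. ∎

At a zero of $F$, the operator supplies no direction. On a separable set, a direction can be assembled from values of $F$ at other points, and this removes alternative (i).

**Theorem 4.5.** *Assume (A1)–(A3). Suppose that $F$ is norm-to-weak continuous on $K$ and that $\{q_i\}$ is a dense sequence in $K$. At each iteration $k\in I_n$ of Algorithm 1 with $F(y_k)=0$, use*
$$g_k=\sum_{\substack{1\le i\le n\\ \langle G(q_i),\,y_k-q_i\rangle>0}}2^{-i}G(q_i)$$
*in place of $g_k=0$. Then $\{x_k\},\{w_k\},\{y_k\},\{z_k\}$ converge in norm to $\operatorname{proj}^\Phi_{\Omega_D}(a)$.*

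*Proof.* Clearly $\|g_k\|\le1$. Since $\langle G(q_i),q_i-p\rangle\ge0$, at every modified iteration we have

$$\langle g_k,y_k-p\rangle\ge\sum_{i=1}^n2^{-i}\big(\langle G(q_i),y_k-q_i\rangle\big)_+\ge0. \tag{4.8}$$

Thus (4.1) holds, and Lemmas 4.1–4.3 remain valid.

In the proof of Theorem 4.4, the failure of (i) was used only in Step 1, in the case where $F(y_{k(n)})=0$ for infinitely many $n\in N$. In that case, (4.8) and Lemma 4.3 give $\langle F(q_i),v-q_i\rangle\le0$ for every $i$. The function $q\mapsto\langle F(q),v-q\rangle$ is continuous on $K$, so density gives $v\in\Omega_D$. The rest of the proof is unchanged. ∎

The modification uses $n$ further values of $F$, and only at iterations where $y_k$ already solves (1.1).

**Remark 4.6.** Let $\Phi$ be strongly convex with modulus $\rho$. By (2.5), the test in Step 2 is passed whenever $\lambda_k\le\rho\delta_n/2$. If $\{\delta_n\}$ is nonincreasing, then $\lambda_k\ge\min\{\lambda_1,\rho\delta_n/4\}$ on $I_n$. The $n$th cycle therefore has $O(T_n/\delta_n)$ iterations, with a constant independent of $F$.

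Suppose, moreover, that the iterates converge to $p$, that $F(p)\ne0$, and that $F$ is Lipschitz near $p$. Then $G$ is Lipschitz near $p$ with some constant $L>0$. For large $k$, (2.5) shows that the test is passed whenever $\lambda_k\le\rho\sqrt\mu/L$. In this case the stepsizes stay bounded away from zero.

## 5 Examples

**Example 5.1.** Let $E=\ell^r$ with $2<r<\infty$. Let $A:E\to E^*$ be monotone and continuous, and suppose that $VI(A,K)$ is solvable. For a linear functional $l$ on $E$, not necessarily continuous, put
$$F(x)=\big|\,\|x\|-1\,\big|\,(1+|l(x)|)\,A(x).$$
The scalar factor is nonnegative and continuous on lines, so $F$ is quasimonotone and hemicontinuous. The factor vanishes at no more than two points of any line. Hence $F$ and $A$ have the same Minty solutions, namely the solutions of $VI(A,K)$.

Theorem 4.4 applies with $\Phi(x)=\|x\|^r/r$. If $l$ is continuous, so does Theorem 4.5. The hypotheses of [21] fail as follows.

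- If $l$ is discontinuous, $F$ is unbounded near every point where it is nonzero, so (D2) fails unless $A=0$.
- Condition (D4) fails at every $x$ with $\|x\|<1$ and $A(x)\neq0$, since such an $x$ is a weak limit of unit vectors.
- Condition (Z) fails as soon as $K\setminus\Omega_D$ meets the unit sphere.
- No function on $E$ satisfies (D3). If $\Phi$ were $\rho$-strongly convex, its average over the $2^m$ unit vectors with $m$ initial coordinates $\pm m^{-1/r}$ would be at least $\Phi(0)+\frac\rho2m^{1-2/r}$. Then $\Phi$ would be unbounded on the unit ball, contrary to Lemma 2.3(i).

**Example 5.2.** Let $E=K$ be a nonseparable Hilbert space. Consider any deterministic method that accesses the operator through countably many point values, and run it on $F=0$. There is a unit vector $e$ orthogonal to all its query points and iterates. Define
$$\widetilde F(x)=\langle e,x\rangle^2\,(\langle e,x\rangle-1)\,e .$$
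This operator is continuous. It is quasimonotone because it is a nonnegative multiple of a monotone operator. Its Minty set is $\{x:\langle e,x\rangle=1\}$.

Since $\widetilde F$ vanishes at every query point, the method produces the same iterates for $\widetilde F$ as for $F=0$. All of them lie at distance $1$ from the Minty set. Thus no such method always converges to $\Omega_D$ under (A1)–(A3). Some exceptional case like (i) is unavoidable in Theorem 4.4, and separability is needed in Theorem 4.5.

## 6 Conclusion

With normalization, a stepsize test based on the Bregman distance, and anchored restarts, the golden ratio FBF method solves every problem satisfying (A1)–(A3). It needs no modulus of continuity, no weak continuity, and no growth condition on the operator or along the iterates. For continuous operators on separable sets, it can always be made to converge to the nearest Minty solution.

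Two questions are not settled here.

(i) Can (A2) be weakened to quasimonotonicity on $K$ alone when $K$ has empty interior? Lemma 2.4 uses perturbations in all directions of $E$.

(ii) Can the weak convergence requirement in (K3) be removed? This would extend Theorem 4.4 to every nonseparable reflexive space.
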